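# From individual to parametrical well-posedness of generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu and Cheng characterized the generalized Tykhonov well-posedness of a parametrical system of generalized vector quasi-equilibrium problems by the Kuratowski measure of the approximating solutions of all nearby problems. We determine when it suffices to test one problem at a time. Suppose that the decision space is complete, the constraint sets are closed and the merit function is jointly lower semi-continuous, as under their hypotheses. Then, outside a meagre set of parameters, type I well-posedness of the system is equivalent to the test for the single problem together with a persistence property. Persistence is automatic if the merit function is upper semi-continuous in the parameter. Under persistence, and outside a meagre set, the limiting Kuratowski measure for the system is at most twice that for the single problem. In $\ell^s$, $1\le s<\infty$, the factor is $2^{1-1/s}$, and both constants are optimal. Finally, under all the above assumptions, we describe exactly which triples of sets occur as the sets of parametrical, individual and Hadamard well-posedness.

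**MSC:** 49K40; 90C31; 90C33; 54E52

**Keywords:** well-posedness; generalized vector quasi-equilibrium problem; measure of noncompactness; Baire category

## 1 Introduction and preliminaries

A problem is well-posed when its approximating solutions cluster at exact ones. The notion goes back to Tykhonov [1] and to Levitin and Polyak [2], and its metric characterization to Furi and Vignoli [3]. Zolezzi [4] studied a stronger notion, in which the approximating solutions may come from perturbed problems, and gave metric criteria for it. Versions for equilibrium and vector quasi-equilibrium problems can be found in [5–7].

Qu and Cheng [8] treated generalized vector quasi-equilibrium problems (in short, GVQEPs), whose objective mappings are set-valued. Their Theorem 2.1 characterizes the well-posedness of one problem by the Kuratowski measure of its approximating solution sets. Their Theorem 4.1 does the same for a system with a compact parameter space, using the union of these sets over a ball of parameters. The later criterion of Dey, Gibali and Reich [9, Theorem 7], for split problems with finite-dimensional parameters, also uses such a union. The second test is stronger than the first: by [8, Example 5.2], well-posedness of each problem does not imply that of the system, even together with Hadamard well-posedness.

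The purpose of this article is to find out exactly how far apart the two tests are. Section 2 frees the criteria of [8] from boundedness and compactness assumptions; this step is routine. Section 3 contains the main results. For complete decision spaces and under the semi-continuity hypotheses of [8], it shows that, outside a meagre set, the second test is equivalent to the first plus a persistence property. Persistence always holds when the merit function is upper semi-continuous in the parameter. Section 4 finds the best constants in the quantitative form of this result. Section 5 determines, under both semi-continuity assumptions, all relations among three types of well-posedness.

Our category argument descends from Fort's theorem on generic continuity of compact-valued mappings [10]; see [11, 12] for related developments. That theorem does not apply directly, since the approximating solution sets of a well-posed problem need not be relatively compact for any positive tolerance. Topalova and Zlateva [13] obtain generic well-posedness of uniformly epi-continuous families of minimization problems by perturbing the objective functions. Here the data are not changed. To the best of our knowledge, the results of Sections 3–5 are new.

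Throughout, $(E,d)$ and $(\Phi,\tilde d)$ are nonempty metric spaces, $F$ is a topological space and $Y$ is a real Hausdorff topological vector space. For $x\in E$, $C(x)\subset Y$ is a proper closed convex cone and $e(x)\in\operatorname{int}C(x)$. The mappings $P:E\times\Phi\to2^E$, $Q:E\times\Phi\to2^F$ and $h:E\times F\times\Phi\to2^Y$ have nonempty values. In [8], $P$ and $Q$ do not depend on the parameter. For $p\in\Phi$, consider

$$p\text{-(GVQEP)}\qquad\text{find }x\in P(x,p)\text{ with }h(x,z,p)\cap(-\operatorname{int}C(x))=\emptyset\text{ for all }z\in Q(x,p).$$

Its solution set is $\Omega^p$, and the family of all these problems is called *the system*. For $\varepsilon\ge0$, consider the conditions

$$d(x,P(x,p))\le\varepsilon,\tag{1.1}$$

$$h(x,z,p)\cap(-\varepsilon e(x)-\operatorname{int}C(x))=\emptyset\quad\text{for all }z\in Q(x,p),\tag{1.2}$$

$$h(x,z,p)\cap(\varepsilon e(x)-C(x))\ne\emptyset\quad\text{for some }z\in Q(x,p).\tag{1.3}$$

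Let $\Omega_1^p(\varepsilon)$ be the set of $x\in E$ satisfying (1.1)–(1.2), and $\Omega_2^p(\varepsilon)$ the set of those satisfying (1.1)–(1.3). For $i=1,2$, put

$$\Omega_i^p(\varepsilon,\delta)=\bigcup\{\Omega_i^q(\varepsilon):\tilde d(q,p)\le\delta\}.$$

These sets increase with $\varepsilon$ and $\delta$.

**Definition 1.1** ([8]) An ASS$i(p)$ is a sequence $x_n\in\Omega_i^{p_n}(\varepsilon_n)$ with $p_n\to p$ and $\varepsilon_n\to0$. Suppose that $\Omega^p\ne\emptyset$.

(i) The system is *generalized type $i$ Tykhonov well-posed* (GTWP$i$) *at $p$* if each ASS$i(p)$ has a subsequence converging to a point of $\Omega^p$.

(ii) $p$-(GVQEP) is GTWP$i$ if this holds for each ASS$i(p)$ with $p_n\equiv p$.

(iii) The system is *generalized Hadamard well-posed* (GHWP) *at $p$* if this holds for each sequence $x_n\in\Omega^{p_n}$ with $p_n\to p$.

The letter G is dropped when $\Omega^p$ is a singleton. The system is GTWP$i$ if it is so at every $p$.

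The Kuratowski measure $\alpha(A)$ is the infimum of the $r>0$ such that finitely many sets of diameter less than $r$ cover $A$. Thus $\alpha(\emptyset)=0$, and $\alpha(A)=+\infty$ for unbounded $A$. Set

$$\beta_i(p)=\lim_{\varepsilon\downarrow0}\alpha(\Omega_i^p(\varepsilon)),\qquad\beta_i^*(p)=\lim_{\varepsilon\downarrow0}\alpha(\Omega_i^p(\varepsilon,\varepsilon)).$$

The tests in Theorems 2.1 and 4.1 of [8] are, respectively,

$$\Omega_1^p(\varepsilon)\ne\emptyset\text{ for all }\varepsilon>0\quad\text{and}\quad\beta_1(p)=0,\tag{1.4}$$

$$\Omega_1^p(\varepsilon,\varepsilon)\ne\emptyset\text{ for all }\varepsilon>0\quad\text{and}\quad\beta_1^*(p)=0.\tag{1.5}$$

The function $\xi_x(y)=\inf\{\lambda:y\in\lambda e(x)-C(x)\}$ is finite and continuous on $Y$. Moreover, $\xi_x(y)\le\lambda$ if and only if $y\in\lambda e(x)-C(x)$, and $\xi_x(y)<\lambda$ if and only if $y\in\lambda e(x)-\operatorname{int}C(x)$ [14]. Let

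$$\phi(x,p)=\sup\{-\xi_x(y):z\in Q(x,p),\ y\in h(x,z,p)\},$$

and define the *merit functions*

$$\rho_1(x,p)=\max\{d(x,P(x,p)),\phi(x,p)\},\qquad\rho_2(x,p)=\max\{d(x,P(x,p)),|\phi(x,p)|\}.$$

The properties of $\xi_x$ give

$$\Omega_1^p(\varepsilon)=\{\rho_1(\cdot,p)\le\varepsilon\},\qquad\{\rho_2(\cdot,p)<\varepsilon\}\subset\Omega_2^p(\varepsilon)\subset\{\rho_2(\cdot,p)\le\varepsilon\}.\tag{1.6}$$

We write lsc and usc for lower and upper semi-continuous. The following assumptions are made only where stated:

- (c1) $P$ is closed-valued and $\rho_1$ is lsc on $E\times\Phi$;
- (c2) $\rho_1(x,\cdot)$ is usc for each $x\in E$;
- (c3) $\rho_2(x,\cdot)$ is usc for each $x\in E$.

**Lemma 1.1**

(i) *(c1) holds if $P$ is usc with closed values, $Q$ and $h$ are lsc, $e$ is continuous and $W(x)=Y\setminus(-\operatorname{int}C(x))$ has a closed graph. In particular, it holds under the hypotheses of* [8, Theorem 4.1(ii)].

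(ii) *(c2) holds if, for each $x$, $P(x,\cdot)$ is lsc, $Q(x,\cdot)$ is usc with compact values and $h(x,\cdot,\cdot)$ is usc. If $Q(x,\cdot)$ and $h(x,\cdot,\cdot)$ are also lsc, then (c3) holds.*

*Proof* (i) Given $\eta>0$, upper semi-continuity of $P$ yields $d(x',P(x',p'))\ge d(x,P(x,p))-\eta-d(x,x')$ for $(x',p')$ near $(x,p)$. So this distance is lsc. Next, $\phi(x,p)>t$ means that $y+te(x)\notin W(x)$ for some $z\in Q(x,p)$ and $y\in h(x,z,p)$. The condition $y+te(x)\notin W(x)$ is open in $(x,y)$. Since $h$ and $Q$ are lsc, $\phi>t$ near $(x,p)$.

(ii) The function $d(x,P(x,\cdot))$ is usc because $P(x,\cdot)$ is lsc. Let $\phi(x,p)<t$. The set of $(z,q)$ with $h(x,z,q)\subset\{-\xi_x<t\}$ is open and contains $Q(x,p)\times\{p\}$. By compactness it contains $V\times U$ for some open sets $V\supset Q(x,p)$ and $U\ni p$. For $q$ near $p$ we have $Q(x,q)\subset V$, so $\phi(x,q)\le t$. Hence $\phi(x,\cdot)$ is usc. Under the additional hypothesis it is also lsc, by the argument in (i) with $x$ fixed. $\square$

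A set is *meagre* if it is a countable union of nowhere dense sets. The boundary of an open or closed set is nowhere dense. We use two classical results.

**Lemma 1.2**

(i) (Banach category theorem [15, §10]) *If a set $A$ is covered by open sets $U$ for which $A\cap U$ is meagre, then $A$ is meagre.*

(ii) (Fort [10]) *A usc mapping from a topological space to the nonempty compact subsets of a metric space is lsc at all points outside a meagre set.*

A set is called *$r$-separated* if its distinct points are at distance greater than $r$. In examples, the system *generated by* $g:E\times\Phi\to\mathbb R_+$ is the one with $F$ a singleton, $Y=\mathbb R$, $C(x)=\mathbb R_+$, $e(x)=1$, $P(x,p)=\{x\}$ and $h=\{-g(x,p)\}$. For this system, $\rho_1=\rho_2=g$.

## 2 Metric characterization at a given parameter

This section records the criteria of [8] in the form needed later. The argument is the classical one of [3, 15].

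**Lemma 2.1** *Let $A_t\subset E$ increase with $t>0$. If every sequence $x_n\in A_{t_n}$ with $t_n\to0$ has a convergent subsequence, then $\alpha(A_t)\to0$ as $t\downarrow0$. The converse holds if $E$ is complete.*

*Proof* If $\lim\alpha(A_t)>2r>0$, then no $A_t$ is covered by finitely many closed balls of radius $r$. Choose $x_n\in A_{1/n}$ successively with $d(x_n,x_j)>r$ for $j<n$. This sequence has no convergent subsequence.

Conversely, let $x_n\in A_{t_n}$ with $t_n\to0$. Each $A_t$ contains all but finitely many terms, so $\alpha(\{x_n\})\le\alpha(A_t)$ for all $t$. Thus $\{x_n\}$ is totally bounded. $\square$

**Proposition 2.1** *Let $E$ be complete, let (c1) hold and let $p\in\Phi$.*

(i) *The system is GTWP1 at $p$ if and only if* (1.5) *holds.*

(ii) *It is GTWP2 at $p$ if and only if $\Omega^p\ne\emptyset$ and $\beta_2^*(p)=0$.*

(iii) *It is GHWP at $p$ if and only if $\Omega_1^p(0,t)\ne\emptyset$ for all $t>0$ and $\alpha(\Omega_1^p(0,t))\to0$ as $t\downarrow0$.*

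*The sets of parameters described in* (i) *and* (iii) *are $G_\delta$ sets.*

*Proof* By (c1) and (1.6), $\Omega^q=\Omega_1^q(0)$ for all $q$, and every cluster point of an ASS1$(p)$ belongs to $\Omega^p$. Apply Lemma 2.1 to $A_t^p=\Omega_1^p(t,t)$, $\Omega_2^p(t,t)$ and $\Omega_1^p(0,t)$, respectively. In (i) and (iii), nonemptiness of the sets $A_t^p$ supplies a sequence, whose cluster point shows that $\Omega^p\ne\emptyset$.

In each case $A_{t/2}^q\subset A_t^p$ whenever $\tilde d(q,p)\le t/2$. Hence the sets $\{p:\alpha(A_t^p)<1/k\text{ for some }t\}$ and $\{p:A_t^p=\emptyset\text{ for some }t\}$ are open. Closed subsets of $\Phi$ are $G_\delta$ sets, so the last assertion follows. $\square$

**Remark 2.1** Take $\Phi=\{p\}$. If $E$ is complete, $P(\cdot,p)$ is closed-valued and $\rho_1(\cdot,p)$ is lsc, then $p$-(GVQEP) is GTWP1 if and only if (1.4) holds. It is GTWP2 if and only if $\Omega^p\neq\emptyset$ and $\beta_2(p)=0$. Neither boundedness of $E$ nor compactness of $\Phi$ is needed in this section, and the type II criterion does not require $0\in h(x,Q(x,p),p)$.

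## 3 Generic metric characterization for the system

We now compare (1.4) with (1.5). The link between them is the following property, which says roughly that an approximating solution does not disappear under almost every small change of the parameter.

For $x\in E$ and $\varepsilon>0$, let

$$A_i(x,\varepsilon)=\{q\in\Phi:d(x,\Omega_i^q(\varepsilon))<\varepsilon\},$$

where $d(x,\emptyset)=+\infty$. Let $O_i(x,\varepsilon)$ be the union of all open $U\subset\Phi$ for which $U\setminus A_i(x,\varepsilon)$ is meagre. By Lemma 1.2(i),

$$O_i(x,\varepsilon)\setminus A_i(x,\varepsilon)\quad\text{is meagre.}\tag{3.1}$$

**Definition 3.1** The system is *$i$-persistent at $p$* if, for every $\varepsilon>0$ and every neighborhood $U$ of $p$, there is $\delta>0$ such that $O_i(x,\varepsilon)\cap U\ne\emptyset$ for all $x\in\Omega_i^p(\delta,\delta)$.

**Lemma 3.1** *Under (c2) (resp., (c3)), the system is 1-persistent (resp., 2-persistent) at every parameter.*

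*Proof* Choose $\delta<\varepsilon$ so that $U$ contains the closed $\delta$-ball about $p$. Let $x\in\Omega_i^q(\delta)$ with $\tilde d(q,p)\le\delta$. By (1.6), the open set $\{q':\rho_i(x,q')<\varepsilon\}$ contains $q$ and is contained in $A_i(x,\varepsilon)$. Thus $q\in O_i(x,\varepsilon)\cap U$. $\square$

**Lemma 3.2** *Fix $i\in\{1,2\}$. There is a meagre set $M\subset\Phi$ with the following property. Suppose that $p\notin M$, the system is $i$-persistent at $p$, and $\varepsilon,r$ are positive rationals with*

$$\alpha(\Omega_i^p(\varepsilon))+2\varepsilon<r.\tag{3.2}$$

*Then there are $\delta>0$ and a finite set $N\subset E$ such that*

$$d(a,\Omega_i^p(\varepsilon))<\varepsilon\ \text{ for }a\in N,\qquad d(x,N)\le r\ \text{ for }x\in\Omega_i^p(\delta,\delta).\tag{3.3}$$

*Proof* Fix $\varepsilon$ and $r$. For finite $N\subset E$, put

$$A(N)=\bigcap_{a\in N}A_i(a,\varepsilon),\qquad O(N)=\bigcap_{a\in N}O_i(a,\varepsilon),$$

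with $A(\emptyset)=O(\emptyset)=\Phi$. For $m\ge0$, define

$$O_m=\bigcup_NO(N),\qquad B_m=\bigcup_N\bigl(O(N)\cap A(N)\bigr),$$

where $N$ runs over the $r$-separated subsets of $E$ with exactly $m$ points. The set $O_m$ is open.

For each such $N$, the part of $O_m\setminus B_m$ in $O(N)$ lies in $O(N)\setminus A(N)$, which is meagre by (3.1). By Lemma 1.2(i), $O_m\setminus B_m$ is meagre. Let $M$ be the union of the sets $O_m\setminus B_m$ and $\partial O_m$ over all $m$ and all positive rational $\varepsilon,r$. Then $M$ is meagre.

Let $p,\varepsilon,r$ be as in the statement. By (3.2), the set

$$D=\{a\in E:d(a,\Omega_i^p(\varepsilon))<\varepsilon\}$$

satisfies $\alpha(D)<r$. It is therefore covered by finitely many, say $k$, sets of diameter less than $r$. If $p\in O_m$, then $p\in B_m$, so $D$ contains an $r$-separated set of $m$ points. This forces $m\le k$.

Since $O_0=\Phi$, there is a largest $m$ with $p\in O_m$. Choose an $r$-separated $m$-point set $N$ with $p\in O(N)\cap A(N)$. The first part of (3.3) holds. As $p$ belongs to neither $O_{m+1}$ nor its boundary,

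$$U=O(N)\setminus\operatorname{cl}O_{m+1}$$

is an open neighborhood of $p$. Take $\delta$ from Definition 3.1 for this $U$ and $\varepsilon$.

Let $x\in\Omega_i^p(\delta,\delta)$ and pick $q\in O_i(x,\varepsilon)\cap U$. If $d(x,N)>r$, then $N\cup\{x\}$ is $r$-separated and has $m+1$ points. Hence $q\in O(N\cup\{x\})\subset O_{m+1}$, which contradicts $q\in U$. $\square$

The next theorem needs no completeness, no separability and no continuity in $x$.

**Theorem 3.1** *Fix $i\in\{1,2\}$. There is a meagre set $M\subset\Phi$ such that the following hold at every $p\notin M$ at which the system is $i$-persistent:*

(i) $\beta_i(p)\le\beta_i^*(p)\le2\beta_i(p)$;

(ii) *the system is GTWP$i$ (resp., TWP$i$) at $p$ if and only if $p$-(GVQEP) is GTWP$i$ (resp., TWP$i$).*

*In particular,* (i) *and* (ii) *hold at every $p\notin M$ under (c2) if $i=1$, and under (c3) if $i=2$.*

*Proof* Take $M$ from Lemma 3.2.

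(i) The first inequality is immediate. If $r>\beta_i(p)$ is rational, then (3.2) holds for all small rational $\varepsilon>0$. By (3.3), $\beta_i^*(p)\le2r$.

(ii) Only sufficiency needs proof. Let $p$-(GVQEP) be GTWP$i$. Then $\Omega^p\ne\emptyset$, and $\beta_i(p)=0$ by Lemma 2.1. Let $\{x_n\}$ be an ASS$i(p)$.

For each $k$, apply Lemma 3.2 with $r=1/k$ and a rational $\varepsilon<1/k$ satisfying (3.2). For large $n$ we have $x_n\in\Omega_i^p(\delta,\delta)$, and so

$$d(x_n,\Omega_i^p(1/k))\le d(x_n,\Omega_i^p(\varepsilon))<2/k.$$

We can thus choose $n_1<n_2<\cdots$ and $y_k\in\Omega_i^p(1/k)$ with $d(x_{n_k},y_k)<2/k$. A subsequence of $\{y_k\}$ converges to a point of $\Omega^p$. The corresponding subsequence of $\{x_{n_k}\}$ has the same limit.

The last assertion follows from Lemma 3.1. $\square$

For type I, persistence is also necessary outside a meagre set. This gives the announced characterization.

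**Theorem 3.2** *Let $E$ be complete and let (c1) hold. There is a meagre set $M\subset\Phi$ such that the following are equivalent for every $p\notin M$:*

(i) *the system is GTWP1 at $p$;*

(ii) (1.4) *holds and the system is 1-persistent at $p$.*

*Proof* Outside a meagre set, (ii) implies (i) by Remark 2.1 and Theorem 3.1. Also, (i) always implies (1.4). It remains to derive persistence.

Let $S$ be the set of parameters at which (i) holds, and let $V=\operatorname{int}\operatorname{cl}S$. The set $S\setminus V$ is nowhere dense. By Proposition 2.1, $S=\bigcap_nG_n$ with $G_n$ open. Hence $V\setminus S\subset\bigcup_n\partial G_n$ is meagre.

By Definition 1.1, the mapping $q\mapsto\Omega^q$ is usc on $S$ and has nonempty compact values there. By Lemma 1.2(ii), its restriction to $S$ is lsc outside a set $M_1$ that is meagre in $S$, and hence in $\Phi$.

Let $p\in(S\cap V)\setminus M_1$ and $\varepsilon>0$. Lower semi-continuity and compactness of $\Omega^p$ give an open set $U_0$ with $p\in U_0\subset V$ such that

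$$d(a,\Omega^q)<\varepsilon/2\quad\text{for all }a\in\Omega^p,\ q\in U_0\cap S.$$

By (i), there is $\delta>0$ such that $d(x,\Omega^p)<\varepsilon/2$ for all $x\in\Omega_1^p(\delta,\delta)$. For such $x$, we obtain $U_0\cap S\subset A_1(x,\varepsilon)$. Since $U_0\setminus S$ is meagre, $p\in U_0\subset O_1(x,\varepsilon)$. Thus the system is 1-persistent at $p$. $\square$

Joint semi-continuity can be replaced by separate semi-continuity.

**Corollary 3.1** *Let $E$ be complete, $\Phi$ a Baire space, $P$ closed-valued and $\rho_1(\cdot,p)$ lsc for each $p$.*

(i) *If (c2) holds and* (1.4) *holds for every $p$, then the system is GTWP1, GTWP2 and GHWP at each point of a dense $G_\delta$ subset of $\Phi$.*

(ii) *If (c3) holds, and $\Omega^p\ne\emptyset$ and $\beta_2(p)=0$ for every $p$, then the system is GTWP2 at each point of a dense $G_\delta$ subset of $\Phi$.*

*Proof* Combine Remark 2.1 with Theorem 3.1. For (i), note that GTWP1 at $p$ implies both GTWP2 and GHWP at $p$. $\square$

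The hypotheses of [8] alone do not give this conclusion, even when $h$ is continuous.

**Example 3.1** Let $E=\{0,1,2,\dots\}$ carry the discrete metric, and let $\{q_n\}_{n\ge1}$ be a dense sequence of distinct points in $\Phi=[0,1]$. Take $Y=\mathbb R$, $C(x)=Q(x,p)=F=\mathbb R_+$, $e(x)=1$, $P(x,p)=\{x\}$ and

$$h(0,z,p)=\{0\},\qquad h(n,z,p)=\{-1/n-z|p-q_n|\}\quad(n\ge1).$$

Then $\rho_1(n,q_n)=1/n$, while $\rho_1(n,p)=+\infty$ for $p\ne q_n$. Each problem is TWP1 with solution $0$, and the system is HWP everywhere. For any $p$, however, we can choose $n_1<n_2<\cdots$ with $q_{n_k}\to p$. Then $\{n_k\}$ is an ASS1$(p)$ with no convergent subsequence. So the system is nowhere GTWP1.

In separable spaces, persistence can be dispensed with if a small set of parameters is deleted from the system. The proof follows the pattern of the theorems of Egorov and Lusin.

**Theorem 3.3** *Let $E$ and $\Phi$ be complete and separable. Assume (c1), and assume* (1.4) *for every $p$.*

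(i) *There is a dense $G_\delta$ set $\Phi_0\subset\Phi$ such that the system with parameter space $\Phi_0$ is GTWP1.*

(ii) *For every finite Borel measure $\mu$ on $\Phi$ and every $\eta>0$, the same holds for some compact $\Phi_0$ with $\mu(\Phi\setminus\Phi_0)<\eta$.*

*Proof* Let $\{a_l\}$ be dense in $E$, and put

$$D_{k,j}=\Bigl\{p:\min_{l\le j}d(x,a_l)<1/k\ \text{ for all }x\in\Omega_1^p(1/j)\Bigr\}.$$

For each $k$, these sets increase with $j$ and cover $\Phi$, by (1.4). By (c1), $\Phi\setminus D_{k,j}$ is the projection of a closed subset of $E\times\Phi$, so it is analytic. Analytic sets have the Baire property and are $\mu$-measurable [16, §21].

For (i), choose open sets $V_{k,j}$ that differ from $D_{k,j}$ by meagre sets. Let $\Phi_0$ be a dense $G_\delta$ set that avoids all these differences.

For (ii), choose $j_k$ with $\mu(\Phi\setminus D_{k,j_k})<\eta2^{-k-1}$. By inner regularity, choose a compact $\Phi_0\subset\bigcap_kD_{k,j_k}$ with $\mu(\Phi\setminus\Phi_0)<\eta$.

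In both cases, for every $p\in\Phi_0$ and every $k$, some $D_{k,j}\cap\Phi_0$ is a neighborhood of $p$ in $\Phi_0$. Hence $\beta_1^*(p)\le2/k$ for the restricted system. Proposition 2.1(i) completes the proof. $\square$

## 4 Optimal constants

The factor 2 in Theorem 3.1(i) is optimal in general, but it improves in the sequence spaces $\ell^s$.

**Theorem 4.1** *Let $E\subset\ell^s$ with $1\le s<\infty$, and let $i\in\{1,2\}$. At every $p$ outside a meagre set at which the system is $i$-persistent,*

$$\beta_i^*(p)\le2^{1-1/s}\beta_i(p).$$

*In particular, $\beta_i^*(p)=\beta_i(p)$ at such parameters when $s=1$.*

*Proof* Let $\chi(A)$ be the infimum of the $r$ such that finitely many balls of $\ell^s$ of radius $r$ cover $A$. We need the known inequality

$$2^{1/s}\chi(A)\le\alpha(A)\tag{4.1}$$

(see [17]), whose proof we recall for bounded nonempty $A$.

Let $R_n$ replace the first $n$ coordinates by zeros, and put $\tau=\lim_n\sup_{x\in A}\|R_nx\|$. Then $\chi(A)\le\tau$. Choose $x_n\in A$ with $\|R_nx_n\|\to\tau$. Along a subsequence, $x_n$ converges coordinatewise to some $x\in\ell^s$, and $\liminf\|x_n-x\|\ge\tau$. Along this subsequence,

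$$\liminf_n\|x_m-x_n\|^s\ge\|x_m-x\|^s+\tau^s\quad\text{for each }m.$$

Thus any set containing its terms for infinitely many indices has diameter at least $2^{1/s}\tau$. This proves (4.1).

Fix a countable dense set $D\subset\ell^s$. For a nonempty finite $N\subset D$ and positive rationals $r,\varepsilon$, put

$$R=\{x\in E:d(x,N)>r+\varepsilon\},\qquad O=\bigcup_{x\in R}O_i(x,\varepsilon),\qquad A=\bigcup_{x\in R}A_i(x,\varepsilon).$$

By (3.1) and Lemma 1.2(i), $O\setminus A$ is meagre, and hence so is $\operatorname{cl}O\setminus A$. Let $M$ be the union of these countably many meagre sets.

Let the system be $i$-persistent at $p\notin M$, and let $r>2^{-1/s}\beta_i(p)$ be rational. By (4.1), for every sufficiently small rational $\varepsilon>0$ there is a nonempty finite $N\subset D$ with $d(x,N)\le r$ for all $x\in\Omega_i^p(\varepsilon)$. For the corresponding sets $R,O,A$, we have $p\notin A$, and therefore $p\notin\operatorname{cl}O$.

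Persistence with $U=\Phi\setminus\operatorname{cl}O$ gives $\delta>0$ with $\Omega_i^p(\delta,\delta)\cap R=\emptyset$. Consequently $\beta_i^*(p)\le2(r+\varepsilon)$. Let $\varepsilon\downarrow0$ and $r\downarrow2^{-1/s}\beta_i(p)$. $\square$

**Example 4.1** Let $1\le s\le\infty$, with $2^{1/\infty}=1$. Split $\mathbb N$ into blocks of sizes $1,2,3,\dots$, and let $\Sigma_n$ be the set of unit vectors of $\ell^s$ supported on the $n$th block. Points of different $\Sigma_n$ are at distance $2^{1/s}$, so $E=\bigcup_n\Sigma_n$ is closed and bounded.

Let $\Phi=\prod_n\Sigma_n$ carry the compact metric $\sum_n2^{-n}\|p_n-q_n\|$. Consider the system generated by the continuous function

$$g(x,p)=\|x-p_n\|\qquad(x\in\Sigma_n).$$

It satisfies (c1)–(c3).

For $0<\varepsilon\le1/2$, the set $\Omega_i^p(\varepsilon)$ has diameter $2^{1/s}$ and contains every $p_n$. Hence $\beta_i(p)=2^{1/s}$.

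On the other hand, $\Omega_i^p(\varepsilon,\varepsilon)$ contains $\Sigma_n$ for all large $n$. By the Lusternik–Schnirelmann–Borsuk theorem [18], any cover of $\Sigma_n$ by at most $n$ closed sets has a member containing two antipodal points. Hence $\beta_i^*(p)=2$.

The ratio is $2^{1-1/s}$ at every parameter. So the constant in Theorem 4.1 is optimal for each $s$, and the case $s=\infty$ shows that the constant in Theorem 3.1 is optimal.

## 5 Relations among the types of well-posedness

We finish by determining all relations among the three notions of Definition 1.1 for type I, under (c1) and (c2). The *well-posedness triple* $(S,T,H)$ of a system consists of

- the set $S$ of $p$ at which the system is GTWP1;
- the set $T$ of $p$ for which $p$-(GVQEP) is GTWP1;
- the set $H$ of $p$ at which the system is GHWP.

The inclusion $S\subset T\cap H$ is the relation found in [8, Section 5]. The following result is in the spirit of the Hahn–Sierpiński description of sets of convergence.

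**Theorem 5.1** *For any metric space $\Phi$ and any $S,T,H\subset\Phi$, the following are equivalent:*

(i) *$(S,T,H)$ is the well-posedness triple of a system that has $E$ complete and satisfies (c1) and (c2).*

(ii) *$S$ and $H$ are $G_\delta$ sets, $T$ is an $F_{\sigma\delta}$ set, $S\subset T\cap H$, and $T\setminus S$ is meagre.*

(iii) *Statement* (i) *holds for a system in which $E$ is a bounded closed convex subset of $\ell^2$, $P\equiv Q\equiv F=E$, $Y=\mathbb R$, $C\equiv\mathbb R_+$, $e\equiv1$ and $h(x,z,p)=\{g(z,p)-g(x,p)\}$, where $g$ is continuous and each $g(\cdot,p)$ is a nonnegative quadratic form.*

*Proof* Clearly (iii) implies (i).

Assume (i). By Proposition 2.1 and Theorem 3.1, only the assertion that $T$ is $F_{\sigma\delta}$ remains to be checked. Put $L_j(p)=\{x:\rho_1(x,p)<1/j\}$. By Remark 2.1, $p\in T$ if and only if both of the following hold:

- $L_j(p)\ne\emptyset$ for all $j$;
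- for every $k$ there are $j,m$ such that $L_j(p)$ contains no $(1/k)$-separated set of $m$ points.

By (c2), the set of $p$ for which $L_j(p)$ contains a given finite set is open. So the first condition defines a $G_\delta$ set and the second an $F_{\sigma\delta}$ set. This proves (ii).

Now assume (ii). We construct the system in (iii) in four steps.

*Step 1: reduction to scalar functions.* A *row* is a sequence $a=(a_n)$ of continuous functions $\Phi\to[0,1]$. Associate three sets with it:

- $p\in T(a)$ if $\liminf_na_n(p)>0$;
- $p\in S(a)$ if $\inf\{a_n(q):q\in U,\ n\ge n_0\}>0$ for some $n_0$ and some neighborhood $U$ of $p$;
- $p\in H(a)$ if $a_n>0$ on $U$ for all $n\ge n_0$, for some $n_0$ and some neighborhood $U$ of $p$.

Given rows $a^1,a^2,\dots$, let

$$E=\Bigl\{x\in\ell^2(\mathbb N^2):\sum_nx_{kn}^2\le4^{-k}\text{ for all }k\Bigr\},\qquad g(x,p)=\sum_{k,n}a_n^k(p)x_{kn}^2.$$

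The function $g$ is Lipschitz in $x$, uniformly in $p$, and is continuous in $p$ by dominated convergence. Since $g\ge0=g(0,p)$, we have $\rho_1=\rho_2=g$. Thus (c1) and (c2) hold, and $0\in\Omega^p$.

We claim that the triple of this system is

$$\Bigl(\bigcap_kS(a^k),\ \bigcap_kT(a^k),\ \bigcap_kH(a^k)\Bigr).\tag{5.1}$$

If $p\notin S(a^k)$, there are $p_j\to p$ and $n_1<n_2<\cdots$ with $a_{n_j}^k(p_j)\to0$. Let $u_{kn}$ denote the unit vectors. Then $2^{-k}u_{kn_j}$ is an ASS1$(p)$ with no convergent subsequence. If $p\notin T(a^k)$, we can take $p_j\equiv p$. If $p\notin H(a^k)$, we can arrange $a_{n_j}^k(p_j)=0$, so that these vectors are exact solutions.

Conversely, let $p\in\bigcap_kS(a^k)$, $p_j\to p$ and $g(x^j,p_j)\to0$. For each $k$ there is $m_k$ such that

$$\sum_{n\ge m_k}(x_{kn}^j)^2\to0\quad\text{as }j\to\infty.\tag{5.2}$$

The coordinates with $k>K$ contribute at most $4^{-K}$ to $\|x^j\|^2$. So, for every $\eta>0$, the sequence eventually lies within $\eta$ of a bounded subset of a finite-dimensional subspace. It is therefore totally bounded, and its cluster points belong to $\Omega^p$.

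Relation (5.2) also holds when $p\in\bigcap_kT(a^k)$ and $p_j\equiv p$, and when $p\in\bigcap_kH(a^k)$ and $g(x^j,p_j)=0$. This proves (5.1).

In Steps 2 and 3, $O\subset\Phi$ is open and $M=\bigcup_nN_n$, where the $N_n$ are increasing, closed and nowhere dense. We write $d_1(p,A)=\min\{1,\tilde d(p,A)\}$, with $d_1(p,\emptyset)=1$.

*Step 2: there is a row with $S(a)=O$, $T(a)=O\cup M$ and $H(a)=\Phi$.* Put

$$K_m=\{p:d_1(p,\Phi\setminus O)\ge1/m\},\qquad\Gamma_m=K_m\cup N_m,\qquad a_n(p)=\sum_{m\ge1}\frac{2^{-m}}{1+n\,d_1(p,\Gamma_m)}.$$

The functions $a_n$ are continuous and positive, and they decrease to $w=\sum_m2^{-m}\mathbf 1_{\Gamma_m}$. Thus $H(a)=\Phi$ and $T(a)=\bigcup_m\Gamma_m=O\cup M$.

Moreover, $p\in S(a)$ if and only if $w$ is bounded away from zero near $p$. Since the $\Gamma_m$ increase, this means that some $\Gamma_m$ contains an open neighborhood $U$ of $p$. Such a neighborhood exists if $p\in O$. Conversely, if it exists, then $U\setminus K_m$ is an open subset of $N_m$ and is therefore empty. So $p\in K_m\subset O$.

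*Step 3: there is a row with $S(a)=H(a)=O$ and $T(a)\supset O\cup M$.* Consider the open sets

$$W_n=\{q:d_1(q,\Phi\setminus O)<1/n\}\setminus N_n.$$

Let $Z_n$ be a maximal $(1/n)$-separated subset of $W_n$. It is closed in $\Phi$, so

$$a_n=\frac{d_1(\cdot,Z_n)}{d_1(\cdot,Z_n)+d_1(\cdot,\Phi\setminus W_n)}$$

is continuous, vanishes on $Z_n$ and equals $1$ off $W_n$.

If $p\in O$, then $a_n=1$ on a fixed neighborhood of $p$ for all large $n$. If $p\in M$, then $a_n(p)=1$ for all large $n$. If $p\notin O$, then $p\in\operatorname{cl}W_n$, because $N_n$ is nowhere dense. Maximality then gives $\tilde d(p,Z_n)\le1/n$ for all $n$, so $p\notin H(a)$. Since $S(a)\subset H(a)$, the row has the required properties.

*Step 4: choice of the rows.* Write $S=\bigcap_kO_k$ and $H=\bigcap_kV_k$ with $O_k,V_k$ open, and $T=\bigcap_lT_l$ with each $T_l$ an $F_\sigma$ set. Let $M_0\supset T\setminus S$ be a countable union of closed nowhere dense sets. Each $M_0\cap T_l$ is also such a union.

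Take the rows of Step 2 for all pairs $(O_k,M_0\cap T_l)$, and the rows of Step 3 for all pairs $(V_k,M_0)$. The first component of (5.1) is $S\cap H=S$, and the third is $H$. For the second component, the rows of Step 2 give

$$\bigcap_{k,l}\bigl(O_k\cup(M_0\cap T_l)\bigr)=S\cup(M_0\cap T)=T.$$

Each row of Step 3 satisfies $T(a)\supset V_k\cup M_0\supset S\cup M_0\supset T$. Hence the triple is $(S,T,H)$. $\square$

**Corollary 5.1** *Let $M\subset\Phi$. The following are equivalent:*

(i) *There is a system with $E$ complete that satisfies (c1) and (c2), whose problems are all TWP1, which is HWP everywhere, and which fails to be GTWP1 exactly on $M$.*

(ii) *$M$ is a meagre $F_\sigma$ set.*

*Proof* Apply Theorem 5.1 with $T=H=\Phi$ and $S=\Phi\setminus M$. In Step 4, take $V_k=\Phi$. All functions in all rows are then positive, so $\Omega^p=\{0\}$ for every $p$. $\square$

The interval $[0,1]$ contains meagre $F_\sigma$ sets of full Lebesgue measure. Thus, even for continuous convex quadratic minimization with unique solutions, the exceptional set in Theorem 3.1 need not have measure zero. By Corollary 5.1, no smallness condition stronger than meagreness can be imposed on it.
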